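# Sharp asymptotic bounds for the ratio of the critical interaction and main-effect penalties of the EBIC with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended BIC (EBIC) for interactive linear models is known to be selection consistent, under sparsity and identifiability conditions, when it charges more than $2\ln p$ for a main effect and more than $4\ln p$ for an interaction. We study how far these charges can be lowered when the $p$ covariates are centered Gaussian with an arbitrary correlation matrix. The matrix determines two critical penalties, $\lambda_{\mathrm M}$ and $\lambda_{\mathrm I}$. We prove that $2-o(1)\le\lambda_{\mathrm I}/\lambda_{\mathrm M}\le4+o(1)$ as $\lambda_{\mathrm M}\to\infty$, uniformly in the dimension and the matrix, and that every limit in $[2,4]$ occurs. Suppose in addition that the errors are normal and $(\ln p)^2=o(n)$. If either charge is below its critical value by a fixed factor, the EBIC overfits every true model with $o(\lambda_{\mathrm M})$ features. If both are above by a fixed factor, the sequential procedure of He and Chen recovers true models of bounded size whose effects exceed the charges and whose covariates are asymptotically uncorrelated with all others. Thus doubling the critical main-effect penalty is the most favorable case, and quadrupling it can be necessary.

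**Keywords** High-dimensional data · EBIC · Interactive model · Minimal penalty · Chevet's inequality · Selection consistency

## 1 Introduction

In genetic and financial studies the covariates are numerous and often strongly correlated. When their pairwise products are also candidate features, a selection criterion must guard against two kinds of spurious correlation with the response, one from the main effects and one from the interactions. Too small a penalty admits false features, and too large a penalty loses weak true ones. This article concerns the smallest admissible penalties for the two kinds of features and the relation between them.

Bogdan et al. (2004) and Chen and Chen (2008) modified the BIC to account for the number of candidate models. He and Chen (2016) developed a version of the EBIC for interactive models, with separate parameters $\gamma_{\mathrm M}$ and $\gamma_{\mathrm I}$, and combined it with a sequential procedure derived from Luo and Chen (2014). Under sparsity and identifiability conditions, they proved selection consistency for
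$$
\gamma_{\mathrm M}>1-\frac{\ln n}{2\ln p},\qquad \gamma_{\mathrm I}>1-\frac{\ln n}{4\ln p}.\tag{1}
$$
These bounds amount to a charge of $2\ln p$ per main effect and $4\ln p$ per interaction, and the authors concluded that an interaction requires the heavier penalty. However, (1) comes from counting features. With correlated covariates both charges may be far larger than necessary, so the conclusion rests on a comparison of two upper bounds. Later results on interactive models, such as those of Hao et al. (2018) and Ye and Yang (2019), give consistency or minimax rates under conditions on the design, but do not compare the smallest admissible charges.

For a given data set, thresholds that account for correlation can be simulated, see Manichaikul et al. (2009) and Fan et al. (2018). In genetics they are often summarized by an effective number of independent tests (Cheverud 2001; Li and Ji 2005). It is tempting to square this number for a pairwise search, which doubles the penalty. Becker et al. (2011) found by simulation that a rule of this kind corrects too little. We know of no theorem that gives the range of the correct factor.

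Mathematically, the question asks us to compare the maximum of a Gaussian bilinear form with that of a linear form. The classical tool is the inequality of Chevet (1978) and Gordon (1985), see Vershynin (2018, Sect. 8.7). Together with the lower bound obtained by fixing one factor, it places the ratio of the critical penalties asymptotically in $[1/2,8]$. This does not even decide which penalty is larger. If the two factors come from independent groups with nonnegative correlations, Slepian's comparison gives better bounds at once. In an interactive model, however, the factors come from the same pool, the correlations have arbitrary signs, and each product is standardized by its own variance. Related comparisons in spin glass theory (Issa 2024; Bates and Sohn 2025) bound multi-species models below by single-species models, on product spaces such as hypercubes and products of spheres.

In this article we show that, for Gaussian covariates whose critical main-effect penalty diverges, the limiting ratios fill exactly the interval $[2,4]$. No other condition is placed on the correlation matrix. The lower bound says that correlation can never save a larger fraction of the interaction charge $4\ln p$ than of the main-effect charge $2\ln p$. The upper bound gives the smallest multiple of the critical main-effect penalty that always reaches the critical interaction penalty.

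Several ideas in the proof are borrowed. Like Bates and Sohn (2025), we combine Gaussian interpolation with Talagrand's positivity principle, which we use in the dimension-free form of Panchenko (2007). The approximate symmetry of overlap matrices is known for vector spin models (Panchenko 2018); we deduce the version needed here from positivity. The lower bound uses the localization argument of Eldan (2020) and El Alaoui and Montanari (2022). It also exposes a random matrix one direction at a time, as in Bolthausen (2014), Montanari (2019) and Sellke (2024).

Section 2 defines the critical penalties and states the main inequality. Section 3 relates them to the EBIC and the sequential procedure. Section 4 gives the examples that establish sharpness. All proofs are in the appendix.

## 2 Critical penalties for interactive models and their ratio

Consider the model
$$
y_i=\beta_0+\sum_{j=1}^p\beta_jx_{ij}+\sum_{j<k}\theta_{jk}x_{ij}x_{ik}+\epsilon_i,\qquad i=1,\dots,n.\tag{2}
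$$
The covariate vectors are independent copies of $(x_1,\dots,x_p)\sim N(0,\Sigma)$, where $\Sigma=(\rho_{jk})$ is a correlation matrix, possibly singular. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the covariates. All quantities may depend on $n$.

Let $(Z_j)$ and $(Z_{jk})_{j<k}$ be centered Gaussian vectors with unit variances and with the correlations of $(x_j)$ and $(x_jx_k)_{j<k}$, respectively. By Isserlis' formula,
$$
EZ_jZ_l=\rho_{jl},\qquad EZ_{jk}Z_{lm}=\frac{\rho_{jl}\rho_{km}+\rho_{jm}\rho_{kl}}{\{(1+\rho_{jk}^2)(1+\rho_{lm}^2)\}^{1/2}}.\tag{3}
$$
Define the *critical penalties*
$$
\lambda_{\mathrm M}=\Big(E\max_j|Z_j|\Big)^2,\qquad \lambda_{\mathrm I}=\Big(E\max_{j<k}|Z_{jk}|\Big)^2 .
$$
They describe the largest likelihood ratio statistic that pure noise produces in each class of features. Theorem 2 below justifies their name.

**Theorem 1** *For every $\varepsilon>0$ there is a number $\Lambda$ such that, for every $p$ and every $p\times p$ correlation matrix with $\lambda_{\mathrm M}\ge\Lambda$,*
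$$
(2-\varepsilon)\lambda_{\mathrm M}\le\lambda_{\mathrm I}\le(4+\varepsilon)\lambda_{\mathrm M}.
$$

We add three remarks.

Counting features gives $\lambda_{\mathrm M}\le2\ln(2p)$ and $\lambda_{\mathrm I}\le4\ln p$. Hence $\lambda_{\mathrm M}\sim2\ln p$ forces $\lambda_{\mathrm I}\sim4\ln p$: whenever the first charge in (1) is critical, so is the second. The error in Theorem 1 is relative to $\lambda_{\mathrm M}$, so the theorem also covers highly redundant covariates, for which $\lambda_{\mathrm M}$ is much smaller than $\ln p$.

For $M$ independent tests the critical penalty is about $2\ln M$. If the effective number of tests is defined as $e^{\lambda/2}$, then $M$ effective main effects generate between $M^{2-o(1)}$ and $M^{4+o(1)}$ effective interactions.

Some restriction on the design is needed. Among the nonconstant columns of a Sylvester–Hadamard matrix, each product of two distinct columns is another column. For that fixed design the two maxima coincide, and the ratio is 1.

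## 3 Selection consistency and the critical penalties

A model $s=s_{\mathrm M}\cup s_{\mathrm I}$ is a set of main effects and interactions. Write $\nu(s)$ for its size and $\mathrm{RSS}(s)$ for its residual sum of squares, with an intercept always fitted. Let $s_0$ be the true model and $p_0=\nu(s_0)$. The criterion of He and Chen (2016) is
$$
\mathrm{EBIC}(s)=n\ln\frac{\mathrm{RSS}(s)}n+\nu(s)\ln n+2\gamma_{\mathrm M}\ln\binom p{\nu(s_{\mathrm M})}+2\gamma_{\mathrm I}\ln\binom{p(p-1)/2}{\nu(s_{\mathrm I})}.
$$
We allow any bounded nonnegative sequences $\gamma_{\mathrm M},\gamma_{\mathrm I}$ and define the charges
$$
\pi_{\mathrm M}=\ln n+2\gamma_{\mathrm M}\ln p,\qquad \pi_{\mathrm I}=\ln n+4\gamma_{\mathrm I}\ln p .
$$

Their sequential procedure starts from the empty model. At each step it takes two candidates: the unselected main effect and the unselected interaction with the largest absolute sample correlations with the residual. It adds the candidate that gives the smaller EBIC, and stops when neither lowers the EBIC.

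**Theorem 2** *Assume model* (2), $(\ln p)^2=o(n)$ *and $\lambda_{\mathrm M}\to\infty$. Fix $0<\eta<1$.*

(a) *Suppose that $p_0=o(\lambda_{\mathrm M})$, and that $\pi_{\mathrm M}\le(1-\eta)\lambda_{\mathrm M}$ or $\pi_{\mathrm I}\le(1-\eta)\lambda_{\mathrm I}$. With probability tending to 1, adding some false feature to $s_0$ lowers the EBIC, and the sequential procedure does not return $s_0$.*

(b) *Suppose that $\pi_{\mathrm M}\ge(1+\eta)\lambda_{\mathrm M}$ and $\pi_{\mathrm I}\ge(1+\eta)\lambda_{\mathrm I}$. Assume also that*

- (i) *$p_0$ is bounded;*
- (ii) *$\rho_{jk}\to0$ uniformly over covariates $j$ occurring in $s_0$ and all $k\ne j$;*
- (iii) *the nonzero coefficients satisfy $n\beta_j^2\ge(1+\eta)\sigma^2\pi_{\mathrm M}$ and $n\theta_{jk}^2\ge(1+\eta)\sigma^2\pi_{\mathrm I}$.*

*Then the sequential procedure returns $s_0$ with probability tending to 1.*

In terms of the parameters of the EBIC, the theorem replaces the bounds in (1) by
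$$
\frac{\lambda_{\mathrm M}-\ln n}{2\ln p}\qquad\text{and}\qquad\frac{\lambda_{\mathrm I}-\ln n}{4\ln p}.
$$
Part (a) holds however large the true effects are and however their covariates are correlated. By Theorem 1, it applies to every interaction charge below $(2-\varepsilon)\lambda_{\mathrm M}$.

Conditions (i)–(iii) are vacuous when $s_0$ is empty, so the critical penalties are exactly the first-order thresholds for avoiding false selections under the null model. For minimization of the EBIC over all models up to a size exceeding $p_0$, part (a) still gives necessary conditions. We claim sufficiency only for the sequential procedure.

## 4 Examples attaining every ratio

The first simulation design of He and Chen (2016) consists of independent equicorrelated blocks of size 50. Two large blocks already produce the whole range in Theorem 1.

**Theorem 3** *Let the covariates form two independent blocks of size $p/2$, with common correlation $\rho\in[0,1)$ inside each block. Here $\rho$ may depend on $p$. If $(1-\rho)\ln p\to\infty$, then*
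$$
\lambda_{\mathrm M}\sim2(1-\rho)\ln p,\qquad \lambda_{\mathrm I}\sim4(1-\rho^2)\ln p .
$$
*Consequently $\lambda_{\mathrm I}/\lambda_{\mathrm M}=2(1+\rho)+o(1)$, and every number in $[2,4]$ is a limiting ratio.*

Table 1 gives the limits for independent covariates and for the three correlations used by He and Chen.

**Table 1** Limiting critical penalties for two equicorrelated blocks

| $\rho$ | $\lambda_{\mathrm M}/\ln p$ | $\lambda_{\mathrm I}/\ln p$ | Ratio |
|---|---|---|---|
| 0 | 2.0 | 4.00 | 2.0 |
| 0.3 | 1.4 | 3.64 | 2.6 |
| 0.5 | 1.0 | 3.00 | 3.0 |
| 0.7 | 0.6 | 2.04 | 3.4 |

For instance, take $\rho=0.5$ and $\ln p\sim n^{1/4}$, with no true effects. The bounds in (1) both tend to 1. By Theorem 2, the sequential procedure is already consistent with $(\gamma_{\mathrm M},\gamma_{\mathrm I})=(0.6,0.8)$. The choice $(0.6,0.6)$ asymptotically doubles the same adequate main-effect charge, and it fails with probability tending to 1.

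More generally, suppose that $\pi_{\mathrm M}/\lambda_{\mathrm M}\to a>1$ and $\pi_{\mathrm I}/\pi_{\mathrm M}\to c$. Under the standing assumptions of Theorem 2, our results give three conclusions.

- If $c\ge4$, the penalty conditions of part (b) hold for every design.
- If $ac<2$, the penalty condition of part (a) holds for every design.
- If $ac<4$, the penalty condition of part (a) holds for two blocks with a fixed $\rho$ close enough to 1.

## Appendix: Proofs

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, while a subscript on $C$ shows its dependence. The vector $g$ is standard Gaussian in $\mathbb R^D$. A GOE matrix is $G=(A+A^\tau)/\sqrt2$, where $A$ has i.i.d. standard normal entries. For pairs of vectors $\varphi=(u,v)$ and $\varphi'=(u',v')$, put
$$
R=R(\varphi,\varphi')=\begin{pmatrix}\langle u,u'\rangle&\langle u,v'\rangle\\ \langle v,u'\rangle&\langle v,v'\rangle\end{pmatrix}.
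$$
Then $\mathrm{Cov}(u^\tau Gv,u'^\tau Gv')=R_{11}R_{22}+R_{12}R_{21}$. Choose unit vectors $u_j$ with $\langle u_j,u_k\rangle=\rho_{jk}$. By (3), we may take
$$
Z_j=\langle g,u_j\rangle,\qquad Z_{jk}=\frac{u_j^\tau Gu_k}{(1+\rho_{jk}^2)^{1/2}}.\tag{4}
$$

We use five known results.

**(F1)** *Concentration* (Boucheron et al. 2013, Chap. 5). If $M$ is the maximum of finitely many jointly Gaussian variables with arbitrary means and variances at most $s^2$, then $Ee^{t(M-EM)}\le e^{t^2s^2/2}$ for all real $t$. Hence any $N$ such maxima satisfy $E\max_i|M_i-EM_i|\le s\sqrt{2\ln(2N)}$. Also, $P(M\ge x)\ge\kappa$ implies $EM\ge x-s\sqrt{2\ln(1/\kappa)}$.

**(F2)** *Comparison* (Vershynin 2018, Sects. 7.2 and 8.7). Increasing the mean squared increments of a centered Gaussian process does not decrease its expected maximum (Sudakov–Fernique). For a finite set $S$, Chevet's inequality gives
$$
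E\max_{u,v\in S}|u^\tau Gv|\le C\max_{u\in S}\|u\|\;E\max_{u\in S}|\langle g,u\rangle|.
$$

**(F3)** *Majorizing measures* (Talagrand 2014, Theorem 2.4.1). Every finite $T\subset\mathbb R^D$ has subsets $T_i$, $i\ge0$, with $|T_i|\le2^{2^i}$ and
$$
\max_{u\in T}\sum_i2^{i/2}\,\mathrm{dist}(u,T_i)\le L\,E\max_{u\in T}\langle g,u\rangle,
$$
where $L$ is absolute.

**(F4)** *Positivity* (Panchenko 2007, Theorem 1). For every $\varepsilon>0$, the unit sphere of any Euclidean space carries a random function $\chi$ with the following properties. Given some auxiliary variables, $\chi$ is centered Gaussian with variance at most $C_\varepsilon$. For every probability measure $\mu$, two independent draws from the probability measure proportional to $e^\chi d\mu$ have inner product at most $-\varepsilon$ with probability at most $\varepsilon$, on average over $\chi$.

**(F5)** *Gaussian observations* (El Alaoui and Montanari 2022, Sect. 2.3). Let $u$ be a bounded random vector independent of $g$, and $V(s)=\mathrm{Cov}(u\mid\sqrt s\,u+g)$. Then $\frac d{ds}E\,\mathrm{tr}\,V(s)=-E\,\mathrm{tr}\,V(s)^2$.

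### A comparison lemma

Call $R$ *$\delta$-regular* if $|R_{12}-R_{21}|\le\delta$ and $x^\tau Rx\ge-\delta$ for all unit $x\in\mathbb R^2$. The first lemma says that increments need only be compared on regular overlaps.

**Lemma 1** *Let $0<\delta\le1$, $\delta'\ge\delta$ and $\ell\ge1$. Let $\mathcal P$ be a nonempty family of at most $e^{2\ell}$ pairs of vectors in the unit ball, with repetitions allowed. Let $X,\tilde X$ be centered Gaussian processes on $\mathcal P$ with $EX_\varphi^2\le2$. Suppose that*
$$
E(X_\varphi-X_{\varphi'})^2\le E(\tilde X_\varphi-\tilde X_{\varphi'})^2+\delta'
$$
*whenever $R(\varphi,\varphi')$ is $\delta$-regular. Then, for every $H:\mathcal P\to\mathbb R$,*
$$
E\max(H+X)\le E\max(H+\tilde X)+C\sqrt{\delta'\ell}+C_\delta .
$$

*Proof* The mean squared increments of $X$ are at most 8, so we may assume $\delta'\le8$.

We first construct maps $\Phi_1,\dots,\Phi_m$ from $\mathcal P$ into Euclidean unit balls such that every irregular overlap has $\langle\Phi_i(\varphi),\Phi_i(\varphi')\rangle\le-\kappa$ for some $i$. The numbers $m$ and $\kappa>0$ will depend only on $\delta$.

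Take the maps $(x_1u+x_2v)/\sqrt2$, with $x$ in a $\delta/8$-net of the unit circle. Their inner products are $x^\tau Rx/2$. Since $\|R\|\le2$, failure of the second regularity condition makes one of these at most $-\delta/4$.

Take also the complex tensor powers $\{(u+\mathrm iv)/\sqrt2\}^{\otimes j}$, $1\le j\le9/\delta$, viewed as real vectors. Their inner products are $\mathrm{Re}\,\zeta^j$, where
$$
\zeta=\tfrac12\{R_{11}+R_{22}+\mathrm i(R_{21}-R_{12})\},\qquad|\zeta|\le1 .
$$
If $|R_{12}-R_{21}|>\delta$, both $|\zeta|$ and $|\arg\zeta|$ exceed $\delta/2$. Some multiple $j|\arg\zeta|$ with $j\le9/\delta$ then lies in $[2\pi/3,4\pi/3]$. For this $j$, $\mathrm{Re}\,\zeta^j\le-\frac12(\delta/2)^{9/\delta}$. This completes the construction.

Extend each $\Phi_i(\varphi)$ to a unit vector by a coordinate reserved for $\varphi$. This changes no inner product between distinct members of $\mathcal P$, and $R(\varphi,\varphi)$ is always regular. Take independent functions $\chi_i$ from (F4) with $\varepsilon=\min(\kappa,\delta/m)$, and put $\chi=\sum_i\chi_i\circ\Phi_i$. Then $E\max|\chi|\le C_\delta\sqrt\ell$.

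With $X,\tilde X,\chi$ independent and $b>0$, define
$$
F(t)=\frac1bE\ln\sum_\varphi\exp\big[b\{H(\varphi)+\sqrt t\,X_\varphi+\sqrt{1-t}\,\tilde X_\varphi\}+\chi(\varphi)\big].
$$
Draw $\varphi,\varphi'$ independently with probabilities proportional to the summands. Apply (F4) to each $\chi_i$, conditionally on everything else. This shows that $R(\varphi,\varphi')$ is irregular with overall probability at most $\delta$.

By Gaussian integration by parts, $F'(t)$ is $b/4$ times the expectation, over these draws, of the mean squared increment of $X$ minus that of $\tilde X$. Thus $F'(t)\le b(\delta'+8\delta)/4$. Comparing the logarithmic sums with maxima gives
$$
E\max(H+X)-E\max(H+\tilde X)\le\tfrac94b\delta'+(\ell+C_\delta\sqrt\ell)/b .
$$
Take $b=\sqrt{\ell/\delta'}$. □

### Bounds for sets of controlled cardinality

For a finite set $S$ of unit vectors and $h:S\to[0,\infty)$, put
$$
\omega(S,h)=E\max_{u\in S}\{\langle g,u\rangle+h(u)\},\qquad
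\Omega(S,h)=E\max_{u,v\in S}\frac{u^\tau Gv+h(u)+h(v)}{(1+\langle u,v\rangle^2)^{1/2}}.
$$
The diagonal $u=v$ is allowed. In the next two lemmas, $|S|\le e^\ell$ with $\ell\ge1$, and $K\ge2$ is an integer.

**Lemma 2** $\ \Omega\le2\omega+C\sqrt\ell/K+C_K$.

*Proof* Let $\delta=K^{-2}$. Divide $S^2$ into $O(K^2)$ classes, on each of which $|\langle u,v\rangle-c|\le\delta$ for a fixed $c\in[-1,1]$. On one class, let
$$
X=u^\tau Gv,\qquad\tilde X=\langle g_1,u\rangle+\langle g_2,v\rangle,
$$
where $g_1,g_2$ are jointly Gaussian, each standard, with $Eg_1g_2^\tau=cI$. Up to $O(\delta)$, half the mean squared increments of $X$ and $\tilde X$ are, respectively,
$$
1+c^2-R_{11}R_{22}-R_{12}R_{21},\qquad 2+2c^2-R_{11}-R_{22}-c(R_{12}+R_{21}).
$$
The second minus the first equals
$$
(1-R_{11})(1-R_{22})+(c-R_{12})(c-R_{21}),
$$
which is at least $-\delta^2/4$ for regular $R$.

By Lemma 1, the expected maximum of $X+h(u)+h(v)$ on the class is at most $2\omega+C\sqrt\ell/K+C_K$. By (F1), the same bound holds on $S^2$ with a larger $C_K$. Finally, the ratio defining $\Omega$ is at most the positive part of its numerator. Since $h\ge0$, taking the positive part adds $O(1)$ to the expected maximum. □

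**Lemma 3** $\ \Omega\ge\sqrt2\,\omega-C(\omega+\sqrt\ell)/K-C_K$.

*Proof* We construct two maximizers of the linear problem whose Gaussian vectors have correlation $q$, choosing $q$ so that the maximizers also have inner product close to $q$. We then couple them with a GOE matrix.

Enlarge the ambient space so that $D\ge K+1$, and put $\delta=K^{-3}$. Let $U(x)$ maximize $\langle x,u\rangle+h(u)$ over $S$, with ties broken in a fixed order.

*Step 1: choice of $q$.* Let $B_0=0,B_1,\dots,B_K$ be a random walk with $N(0,I/K)$ increments. Put $u_*=U(B_K)$ and $Y=\sqrt s\,u_*+g$, with $g$ independent of the walk. Let $m_k$ and $V_k$ be the conditional mean and covariance of $u_*$ given $\mathcal G_k=\sigma(Y,B_0,\dots,B_k)$. Applying (F5) conditionally on $B_0,\dots,B_k$ gives
$$
\int_0^\infty\sum_{k=0}^KE\,\mathrm{tr}\,V_k^2\,ds\le K+1 .
$$
Fix $s\le(K+1)\delta^{-8}$ such that $E\,\mathrm{tr}\,V_k^2\le\delta^8$ for all $k$.

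By the Gram–Schmidt process, choose orthonormal $e_0,\dots,e_K$ such that $e_k$ is $\mathcal G_k$-measurable and $m_k\in\mathrm{span}(e_0,\dots,e_k)$. Let $P_k$ project onto the orthogonal complement of this span. Let $B^{(k)}$ be a conditionally independent copy of $B_K$ given $\mathcal G_k$, and put $v_k=U(B^{(k)})$.

For $l\le k\le K$, each of
$$
\langle u_*-m_k,e_l\rangle,\qquad\langle v_k-m_k,e_l\rangle,\qquad\langle u_*-m_k,v_k-m_k\rangle
$$
has second moment at most $\delta^4$. Indeed, the first two moments are at most $E\|V_k\|$, and the third equals $E\,\mathrm{tr}\,V_k^2$. There are $(K+1)(K+3)$ such variables. By Markov's inequality, all are at most $\delta$ in absolute value with probability at least $1/2$. Since $P_km_k=0$, on this event
$$
|\langle u_*-v_k,e_l\rangle|\le2\delta,\qquad|\langle P_ku_*,P_kv_k\rangle|\le\delta+(K+1)\delta^2\le2\delta\tag{5}
$$
for all $l\le k\le K$.

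Cover the unit ball of $\mathbb R^{K+1}$ by finitely many cubes of half-side $\delta$, whose centers lie in the ball and have no zero coordinate. For some center $(\alpha_0,\dots,\alpha_K)$, with probability at least $1/C_K$, we have (5) together with $|\langle u_*,e_l\rangle-\alpha_l|\le\delta$ for all $l$.

Put $c_{-1}=0$ and $c_l=\alpha_0^2+\dots+\alpha_l^2$. From now on, $k$ is the first index with $c_k<(k+1)/K$. It is deterministic, and it exists because $c_K\le1$. Write $q=k/K$, $c=c_k$ and $B'=B^{(k)}$. By minimality,
$$
c_{l-1}\ge l/K\quad(0\le l\le k),\qquad q\le c<q+1/K.\tag{6}
$$
Let $\mathcal P$ be the random set of pairs $(u,v)\in S^2$ such that
$$
|\langle u,e_l\rangle-\alpha_l|\le3\delta,\quad|\langle v,e_l\rangle-\alpha_l|\le3\delta\quad(l\le k),\qquad|\langle P_ku,P_kv\rangle|\le2\delta .
$$
Every pair in $\mathcal P$ satisfies
$$
\|P_ku\|^2,\ \|P_kv\|^2=1-c+O(K^{-2}),\qquad\langle u,v\rangle=q+O(1/K).\tag{7}
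$$
The event $\mathcal E=\{(U(B_K),U(B'))\in\mathcal P\}$ has probability at least $1/C_K$.

*Step 2: change of measure.* Let $Q$ be the following law of $(Y,B_0,\dots,B_k,B_K,B')$. The variable $Y$ keeps its marginal law but is independent of the rest. The vectors $B_K$ and $B'$ are the endpoints of two independent continuations of the walk after time $k$. The $e_l$ remain the same functions of $(Y,B_0,\dots,B_l)$.

The Kullback–Leibler divergence of the original law from $Q$ is, in terms of mutual information,
$$
I(Y;B_0,\dots,B_k)+2I(Y;B_K\mid B_0,\dots,B_k)\le2I(Y;u_*)\le s .
$$
By data processing it is at least $P(\mathcal E)\ln\{1/Q(\mathcal E)\}-\ln2$. Hence $Q(\mathcal E)\ge\kappa$ for some $\kappa>0$ depending only on $K$.

We now work under $Q$. Call a bound *likely* if it fails with probability at most $\kappa/10$ when the constant $C_K$ in it is large enough.

*Step 3: coupling with a GOE matrix.* Put
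$$
a=\frac1{2-q},\qquad t_0=aq,\qquad t_1=\frac{t_0+c}2,\qquad r=\Big(\frac{1-c}2\Big)^{1/2}.
$$
Then $a\le1$, $t_0\le t_1\le c$ and $t_1+r^2=a$. Independently of $Y$ and of each other, take a standard Brownian motion $W$ in $\mathbb R^D$, standard Gaussian vectors $g_1,g_2$, and a GOE matrix $\tilde G$. The law $Q$ is realized by
$$
\begin{aligned}
\sqrt a\,B_l&=W(al/K)\quad(l\le k),\\
\sqrt a\,B_K&=W(t_1)+rg_1,\\
\sqrt a\,B'&=W(t_0)+W(c)-W(t_1)+rg_2 .
\end{aligned}
$$
Indeed, $B_K-B_k$ and $B'-B_k$ use disjoint increments of $W$ after time $t_0$, and each has covariance $(1-q)I$.

Let $\mathcal F_l$ be generated by $Y$ and by $W$ on $[0,c_{l-1}]$. By (6), $e_0,\dots,e_l$ are $\mathcal F_l$-measurable for $l\le k$. The vector $f_l=\{W(c_l)-W(c_{l-1})\}/\alpha_l$ is standard Gaussian and independent of $\mathcal F_l$. Define
$$
G=\sum_{l=0}^k\big\{e_l(P_lf_l)^\tau+(P_lf_l)e_l^\tau+\sqrt2\langle f_l,e_l\rangle e_le_l^\tau\big\}+P_k\tilde GP_k .
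$$

Put $P_{-1}=I$. Given $\mathcal F_l$, the $l$th summand has the law of the first row and column of a GOE matrix on the range of $P_{l-1}$, in a basis beginning with $e_l$. By backward induction, the sum of this and all later terms has the conditional law of $P_{l-1}\tilde GP_{l-1}$. Taking $l=0$ shows that $G$ is a GOE matrix.

Since $\sum_{l\le k}\alpha_lf_l=W(c)$, every $(u,v)\in\mathcal P$ satisfies
$$
\begin{aligned}
&\big|u^\tau Gv-\langle W(c),u+v\rangle-(P_ku)^\tau\tilde G(P_kv)\big|\\
&\qquad\le\sum_{l\le k}\Big\{4\|(I-P_l)f_l\|+6\delta\max_{x\in S}|\langle f_l,x\rangle|\Big\}\le C\sqrt\ell/K+C_K.
\end{aligned}\tag{8}
$$
The last bound is likely, by (F1) and because $\|(I-P_l)f_l\|^2\sim\chi^2_{l+1}$.

*Step 4: the remaining bilinear term.* Condition on $(Y,W)$ with $\mathcal P$ nonempty, and consider
$$
X=r\langle g_1,P_ku\rangle+r\langle g_2,P_kv\rangle,\qquad\tilde X=(P_ku)^\tau\tilde G(P_kv).
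$$
Both have variance $(1-c)^2+O(K^{-2})$ on $\mathcal P$.

Let $R$ be the overlap of two projected pairs. Their Gram matrices are $(1-c)I+O(K^{-2})$, so $\|R\|\le1-c+O(K^{-2})$. If $R$ is $\delta$-regular, then $\bar R=(R+R^\tau)/2+\delta I$ is positive semidefinite and within $2\delta$ of $R$. It satisfies
$$
\bar R_{11}\bar R_{22}+\bar R_{12}^2\le\tfrac12\mathrm{tr}\,\bar R^2\le\tfrac12\|\bar R\|\,\mathrm{tr}\,\bar R .
$$
Hence the covariance $R_{11}R_{22}+R_{12}R_{21}$ of $\tilde X$ is at most $r^2\,\mathrm{tr}\,R+O(K^{-2})$, while that of $X$ equals $r^2\,\mathrm{tr}\,R$.

Lemma 1 therefore applies to the projected pairs, with $\delta'=CK^{-2}$ and $H=\langle W(c),u+v\rangle+h(u)+h(v)$. Together with (F1), applied conditionally, it makes the following bound likely: if $\mathcal P$ is nonempty, then
$$
\max_{\mathcal P}(H+X)\le\max_{\mathcal P}(H+\tilde X)+C\sqrt\ell/K+C_K.\tag{9}
$$

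*Step 5: conclusion.* For $u=U(B_K)$,
$$
\langle W(c),u\rangle+r\langle g_1,P_ku\rangle=\sqrt a\langle B_K,u\rangle+\langle W(c)-W(t_1),u\rangle-r\langle(I-P_k)g_1,u\rangle .
$$
The second term on the right is centered normal with variance at most 1, because that increment of $W$ is independent of $B_K$. The third is bounded in absolute value by a $\chi_{k+1}$ variable. Since $h\ge0$ and $a\le1$,
$$
\sqrt a\langle B_K,u\rangle+h(u)\ge\sqrt a\max_{x\in S}\{\langle B_K,x\rangle+h(x)\}.
$$
The same argument applies to $v=U(B')$, with the increment $W(t_1)-W(t_0)$. By (F1), the bound $H+X\ge2\sqrt a\,\omega-C_K$ at this pair is likely.

Combine this with $\mathcal E$, (8) and (9). With probability at least $\kappa/2$, some pair in $\mathcal P$ satisfies
$$
u^\tau Gv+h(u)+h(v)\ge2\sqrt a\,\omega-C\sqrt\ell/K-C_K .
$$
By (7), its denominator in the definition of $\Omega$ is $(1+q^2)^{1/2}+O(1/K)$. Moreover,
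$$
\frac{4a}{1+q^2}=\frac4{(2-q)(1+q^2)}=\frac4{2-q(1-q)^2}\ge2 .
$$
Thus the maximum defining $\Omega$ exceeds the asserted bound with probability at least $\kappa/2$. The last statement of (F1) completes the proof. □

### Proof of Theorem 1

Let $T=\{u_1,\dots,u_p\}$ and $w=\sqrt{\lambda_{\mathrm M}}\ge1$. Since $\ln p$ may be much larger than $w^2$, we first reduce the number of points.

*Reduction of the cardinality.* Fix an integer $m\ge2$, and choose $i_0$ with $w^2\le2^{i_0}<2w^2$. With $T_i$ from (F3), let
$$
A_i=\{u\in T:2^{i/2}\,\mathrm{dist}(u,T_i)\le2Lw/m\},\qquad i_0\le i<i_0+m .
$$
Adding the series in (F3) for $u$ and $v$ shows that every pair in $T^2$ lies in some $A_i^2$. By (F1),
$$
\omega(T,0)=\max_i\omega(A_i,0)+O(\sqrt{\ln m}),\qquad\Omega(T,0)=\max_i\Omega(A_i,0)+O(\sqrt{\ln m}),\tag{10}
$$
where empty sets are omitted.

Fix $i$, and put $\ell=2^i$ and $d=2Lw/(m\sqrt\ell)\le2L/m$. Write each $u\in A_i$ as $\bar u+\hat u$, where $\bar u$ is a nearest point of $T_i$, so that $\|\hat u\|\le d$. Let $S$ be the set of these nearest points, and put
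$$
h(x)=E\max_{u\in A_i:\,\bar u=x}\langle g,\hat u\rangle\ge0,\qquad x\in S .
$$
By (F1), the largest deviation of these maxima from their means has expectation $O(d\sqrt\ell)=O(w/m)$. Hence
$$
\omega(A_i,0)=\omega(S,h)+O(w/m).\tag{11}
$$

Next, expand
$$
u^\tau Gv=\bar u^\tau G\bar v+\hat u^\tau G\bar v+\hat v^\tau G\bar u+\hat u^\tau G\hat v .
$$
For a unit vector $x'$, the vector $Gx'$ has the law of $g+\zeta x'$, with $\zeta$ an independent standard normal variable. So $\max_{\bar u=x}\hat u^\tau Gx'$ has mean within $d$ of $h(x)$, and (F1) gives
$$
E\max_{x,x'\in S}\Big|\max_{\bar u=x}\hat u^\tau Gx'-h(x)\Big|=O(w/m).
$$
By Chevet's inequality, $E\max|\hat u^\tau G\hat v|=O(dw)$ and $E\max|u^\tau Gv|=O(w)$. Replacing $(u,v)$ by $(\bar u,\bar v)$ in $(1+\langle u,v\rangle^2)^{-1/2}$ changes it by at most $2d$. Maximizing first over $u$ and $v$ with $\bar u,\bar v$ fixed, we obtain
$$
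\Omega(A_i,0)=\Omega(S,h)+O(w/m).\tag{12}
$$

We have $\sqrt\ell\le2^{m/2}w$ and $\omega(S,h)=O(w)$. Apply Lemmas 2 and 3 with $K=m2^m$. By (10)–(12),
$$
\sqrt2\,\omega(T,0)-Cw/m-C_m\le\Omega(T,0)\le2\omega(T,0)+Cw/m+C_m.\tag{13}
$$

*Removal of the diagonal.* By symmetry and (F1), absolute values change the expected maxima by $O(1)$. Thus
$$
\omega(T,0)=w+O(1),\qquad E\max_{j<k}Z_{jk}=\sqrt{\lambda_{\mathrm I}}+O(1).
$$
Define $Z_{jj}$ by (4), and let $d_0=E\max_jZ_{jj}$. We claim that
$$
E\max_{j<k}Z_{jk}\ge d_0-C.\tag{14}
$$

The variables $Z'_{jk}=(Z_{jj}+Z_{kk})/\{2(1+\rho_{jk}^2)\}^{1/2}$ have unit variance. Their covariances are at least those of the $Z_{jk}$, because
$$
\rho_{jl}\rho_{km}+\rho_{jm}\rho_{kl}\le\tfrac12(\rho_{jl}^2+\rho_{km}^2+\rho_{jm}^2+\rho_{kl}^2).
$$
By (F2), it suffices to prove (14) for $Z'$.

We may assume that $d_0$ exceeds a large absolute constant. By (F1), any given index maximizes $Z_{jj}$ with probability at most $2e^{-d_0^2/8}\le1/3$. The indices can therefore be split into two sets, each containing the first maximizer with probability at least $1/3$. By (F1) again, the maxima $M_1,M_2$ of $Z_{jj}$ over these sets have means at least $d_0-C$. Now
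$$
\max_{j<k}Z'_{jk}\ge\tfrac12(M_1+M_2)-(M_1+M_2)_-,
$$
and the negative part has bounded mean. This proves (14).

It follows from (14) and (F1) that $\Omega(T,0)=\sqrt{\lambda_{\mathrm I}}+O(1)$. Divide (13) by $w$, and choose first $m$ and then $\Lambda$ sufficiently large. □

### Proof of Theorem 2

Take $\sigma=1$. For a feature $e$, let $f_e$ be its version with population mean 0 and variance 1. Let $F_e\in\mathbb R^n$ be the vector of its sample-centered values divided by $\sqrt n$, and put $z_e=F_e/\|F_e\|$.

Every $f$ of the form $f_e$ or $f_e\pm f_{e'}$ is a Gaussian polynomial of degree at most 2. By hypercontractivity, $\|f\|_{L_q}\le q\|f\|_{L_2}$ for $q\ge2$. Unless $f$ vanishes almost surely, the variables $f/\|f\|_{L_2}$ and $f^2/Ef^2-1$ therefore have bounded $\psi_{1/2}$-norms. An average of $n$ i.i.d. centered variables with this property is at most $C(\sqrt{t/n}+t^2/n)$ in absolute value, with probability at least $1-2e^{-t}$ (Kuchibhotla and Chakrabortty 2022, Theorem 3.1).

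Take $t=5\ln p$ and use a union bound. With probability tending to 1, uniformly in $e,e'$,
$$
\|F_e\|^2=1+o(1),\qquad\|F_e\pm F_{e'}\|^2=\{1+o(1)\}E(f_e\pm f_{e'})^2.\tag{15}
$$
Condition on such a design. Theorem 1 gives $\lambda_{\mathrm I}\asymp\lambda_{\mathrm M}\to\infty$. By (F1) and (F2), for each class $A\in\{\mathrm M,\mathrm I\}$,
$$
\max_{e\in A}|z_e^\tau\epsilon|=\{1+o_p(1)\}\sqrt{\lambda_A}.\tag{16}
$$

Let $H(s)$ be the projection matrix of model $s$, including the intercept, and put $t_e=z_e^\tau[I-H(s)]y$. If $t_e\ne0$, adding $e$ lowers the residual sum of squares by
$$
t_e^2/\|[I-H(s)]z_e\|^2\ge t_e^2 .
$$
When $\nu(s)\le p_0=o(\ln p)$, adding a feature of class $A$ raises the penalty by $\{1+o(1)\}\pi_A$.

*Part (a).* Let $A$ be a class with $\pi_A\le(1-\eta)\lambda_A$. At $s=s_0$ we have $\mathrm{RSS}(s_0)=n\{1+o_p(1)\}$ and
$$
|t_e-z_e^\tau\epsilon|\le\|H(s_0)\epsilon\|=O_p(\sqrt{p_0+1})=o_p(\sqrt{\lambda_A}).
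$$
By (16), $\max_{e\in A}t_e^2=\{1+o_p(1)\}\lambda_A$. Since $t_e=0$ on $s_0$, the maximizer is false, and it is the candidate of class $A$ in the sequential procedure. It lowers the first term of the EBIC by at least $nt_e^2/\mathrm{RSS}(s_0)=\{1+o_p(1)\}\lambda_A$. This exceeds the increase in the penalty, so the procedure cannot stop at $s_0$.

*Part (b).* By (3), (15) and (ii), $z_e^\tau z_{e'}=o(1)$ uniformly over $e\in s_0$ and $e'\ne e$. There are boundedly many subsets $s\subset s_0$, so it suffices to analyze one step from each.

Denote the true coefficients by $\xi_e$, and put $N=\sqrt n\max_{e\in s_0\setminus s}|\xi_e|$, with $N=0$ if $s=s_0$. Uniformly over $e\notin s$, we have $\|[I-H(s)]z_e\|=1+o(1)$. Moreover,
$$
\begin{aligned}
t_e&=\sqrt n\,\xi_e+o(N)+O_p(1),&&e\in s_0\setminus s,\\
|t_e|&\le\{1+o_p(1)\}\sqrt{\lambda_A}+o(N),&&e\in A\setminus s_0,\\
\mathrm{RSS}(s)&=\{1+o_p(1)\}\,n\Big(1+\sum_{e\in s_0\setminus s}\xi_e^2\Big).
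\end{aligned}
$$

Put $\Gamma=nN^2/\mathrm{RSS}(s)$. Since $\lambda_A=o(n)$, a false feature has $t_e^2=o_p\{\mathrm{RSS}(s)\}$. It therefore lowers the first term of the EBIC by at most $(1+\eta/2)\lambda_A+o_p(1)\Gamma$. After its penalty is included, it lowers the EBIC by at most $o_p(1)\Gamma$, and it raises the EBIC if $s=s_0$.

If $s\ne s_0$, let $A$ be the class of a feature attaining $N$. By (iii), $N^2\ge(1+\eta)\pi_A\ge(1+\eta)^2\lambda_A$. With probability tending to 1, the candidate of class $A$ is therefore true, and it lowers the first term by at least $\{1+o_p(1)\}\Gamma$. Since $\pi_A=o(n)$,
$$
\Gamma\ge\{1+o_p(1)\}\frac{N^2}{1+p_0N^2/n}\ge\{1+\eta+o_p(1)\}\pi_A .
$$
This candidate lowers the EBIC by at least $\{\eta/(1+\eta)+o_p(1)\}\Gamma$, so it beats every false feature. The procedure thus adds true features until it reaches $s_0$, and then stops. □

### Proof of Theorem 3

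Write $u_j=\sqrt\rho\,a_{b(j)}+\sqrt{1-\rho}\,e_j$, where $b(j)$ is the block of $j$ and $a_1,a_2,e_1,\dots,e_p$ are orthonormal. The block terms contribute $O(1)$ to $E\max_j|Z_j|$. Hence $\lambda_{\mathrm M}\sim2(1-\rho)\ln p$.

For $j\ne k$, put
$$
X_{jk}=u_j^\tau Gu_k-\rho\,a_{b(j)}^\tau Ga_{b(k)} .
$$
Its variance is $2\rho(1-\rho)+(1-\rho)^2=1-\rho^2$, and the subtracted terms involve only three Gaussian variables. Therefore
$$
\sqrt{\lambda_{\mathrm I}}\le\{4(1-\rho^2)\ln p\}^{1/2}+O(1).
$$

For the lower bound, restrict $j$ to the first block and $k$ to the second, so that $\rho_{jk}=0$. Two distinct variables $X_{jk}$ then have covariance $\rho(1-\rho)$ if they share an index, and 0 otherwise. Compare them with $\{(1-\rho^2)/2\}^{1/2}(\zeta_j+\zeta_k)$, where the $\zeta_j$ are i.i.d. standard normal. These have the same variances and covariances at least as large, because $\rho(1-\rho)\le(1-\rho^2)/2$. By (F2),
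$$
\sqrt{\lambda_{\mathrm I}}\ge\{1+o(1)\}\{4(1-\rho^2)\ln p\}^{1/2}-O(1).
$$
Fixed values of $\rho$ give every ratio in $[2,4)$, and $\rho=1-(\ln p)^{-1/2}$ gives the ratio 4. □
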